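# Power-law growth and proper posteriors for finite-sample reference priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective priors can lead to improper posteriors, and in the Stacy family the Jeffreys prior does so for every sample size. We show that, in a large class of models, this defect disappears when Bernardo's information criterion is applied at the actual sample size $n$. We consider dominated i.i.d. models that are closed in the Hellinger distance and satisfy a covering condition, called power-law growth with exponent $\gamma$. For $n>\gamma$, the suitably normalized information-maximizing priors on expanding compact sets have limit points, and every limit point gives an almost surely proper posterior. The threshold $n>\gamma$ cannot be improved in general. These posteriors are consistent and contract at a rate governed by local entropy, with no assumption on prior mass. Wherever the model is a regular parametric family, the rescaled priors converge to the Jeffreys prior, even on the scale $n^{-1/2}$, and a Bernstein–von Mises theorem holds in the weak topology. The results cover every closed family of log-concave densities on $\mathbb R^p$ for $n>2p$, and the closure of the Stacy family for $n\ge3$.

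**Keywords:** Bernstein–von Mises theorem; Jeffreys prior; posterior propriety; power law; reference prior.

## 1. Introduction

A Bayesian analysis that uses no expert opinion needs a prior derived from the model itself. The standard choices are the Jeffreys prior [9] and the reference priors of Bernardo [4]. The latter are motivated by maximizing the mutual information between the parameter and the sample.

On a noncompact parameter space these priors usually have infinite mass, and their construction does not ensure that the posterior can be normalized. Ramos et al. [17] examined this question for the Stacy, or generalized gamma, family
$$
f(x\mid\phi,\mu,\alpha)=\alpha\mu^{\alpha\phi}x^{\alpha\phi-1}e^{-(\mu x)^\alpha}/\Gamma(\phi),\qquad x>0. \tag{1}
$$
They showed that its usual objective priors have power-law tails, and characterized propriety through the exponents. With all three parameters unknown, only one of their priors gives a proper posterior, and the Jeffreys prior fails for every sample size. It also fails for two-piece models [18] and for the generalized extreme value family [16]. In the formal definition of Berger, Bernardo and Sun [3], propriety is a requirement that has to be checked. Van Biesbroeck [20] restores it through additional constraints that change the tails of the prior.

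Bernardo's construction contains two limits. The parameter is restricted to a compact set, the sample size tends to infinity, and then the restriction is removed. The exact maximizers at a finite sample size are often discrete [2, 14]. For smooth compact models, Clarke and Barron [7] proved that the Jeffreys prior asymptotically maximizes the information, and Scholl [19] proved that the exact maximizers converge weakly to it. These theorems do not cover models of infinite Jeffreys mass. Nor do they determine the limiting posterior of an exact maximizer, which depends on its atoms in a window of width $n^{-1/2}$. The spacing of the atoms has been studied numerically and by formal expansions [1].

In this paper we remove the restriction to compact sets while keeping $n$ fixed. We assume that the number of small pieces of the model having affinity at least $\varepsilon$ with a given compact set is $O(\varepsilon^{-\gamma})$. No smoothness, group structure or finite dimension is required. We prove that limiting priors exist and give almost surely proper posteriors whenever $n>\gamma$, and we bound their contraction rates. On any regular parametric part of the model they converge, after rescaling, to the Jeffreys prior, and their posteriors are asymptotically normal in the weak topology. We know of no earlier theorem of the last kind for exact maximizers, even for Bernoulli trials. In the closure of the family (1), the information criterion thus gives proper posteriors for every $n\ge3$, and propriety is lost only on replacing these priors by their limit as $n\to\infty$.

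We use the classical optimality conditions for channel capacity [10]. Multiplying the optimal prior by the exponential of the capacity goes back to Muroga [15], and a related normalization of objective priors appears in [12]. Our bounds for marginal densities follow the square-root method of Le Cam [13] and Walker [21], with Kullback–Leibler coverings as in Yang and Barron [22]. There are two additional ingredients. First, the optimality conditions give local bounds that do not depend on the compact set, and these replace the prior mass assumption of [8]. Second, a Liouville theorem identifies the local limit of the priors.

Section 2 states the general theorems. Section 3 applies them to log-concave families, the Stacy family and convex classes. Section 4 discusses their limitations. The general theorems are proved in the Appendix.

## 2. A general model

Let $\lambda$ be a $\sigma$-finite measure with $L^1(\lambda)$ separable. For probability densities $f,g$, write
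$$
\rho(f,g)=\int\sqrt{fg}\,d\lambda,\qquad h^2(f,g)=2-2\rho(f,g),\qquad D(f\|g)=\int f\log\frac fg\,d\lambda .
$$
For sets of densities, $\rho(F,A)$ is the supremum of $\rho(f,g)$ over $f\in F$ and $g\in A$. Topological terms refer to the Hellinger distance $h$. The letters $c,C$ denote positive constants that may change between occurrences.

A *model* is a nonempty closed set $\mathcal M$ of densities. A parametric family is therefore taken together with its limiting distributions. Priors are measures on $\mathcal M$, so nothing below depends on a parametrization.

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample. When the common density is $f$, we denote the joint density, probability and expectation by $f^{(n)}$, $P_f$ and $E_f$. For a prior $\nu$, put
$$
m_\nu=\int g^{(n)}\,d\nu(g),\qquad Y_\nu(f)=\frac{m_\nu(X)}{f^{(n)}(X)},\qquad L_\nu(f)=E_f\log Y_\nu(f).
$$
The posterior $\Pi_\nu(dg\mid X)=g^{(n)}(X)\,d\nu(g)/m_\nu(X)$ is *proper* if $0<m_\nu(X)<\infty$. The mutual information of a probability measure $\pi$ is
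$$
I_n(\pi)=\int D(g^{(n)}\|m_\pi)\,d\pi(g).
$$

**Definition 2.1.** A *$\delta$-cell* is a closed convex set $A$ of densities for which some density $q$ satisfies $D(g\|q)\le\delta^2$ for all $g\in A$. It need not be contained in $\mathcal M$.

For example, if $\int b\,d\lambda\le e^{\delta^2}$, the densities bounded above by $b$ form a $\delta$-cell, with $q=b/\int b$. Since $h^2\le D$, a $\delta$-cell has diameter at most $2\delta$.

**Definition 2.2.** A model has *power-law growth with exponent* $\gamma\ge0$ if, for every $\delta>0$, it has a countable cover by $\delta$-cells $A_j$ such that, for every compact $F\subset\mathcal M$,
$$
\#\{j:\rho(F,A_j)\ge\varepsilon\}\le C_{F,\delta}\,\varepsilon^{-\gamma},\qquad 0<\varepsilon\le1. \tag{2}
$$

The constant may depend on $\delta$ in any way, which allows infinite-dimensional models.

**Proposition 2.3.** *A model with power-law growth is locally compact. For every nonempty compact $K\subset\mathcal M$, the function $I_n$ attains a finite maximum over the probability measures on $K$. If $\pi$ is a maximizer and $\nu=e^{I_n(\pi)}\pi$, then*

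*(i) $L_\nu\ge0$ on $K$, with equality $\nu$-almost everywhere;*

*(ii) $\nu(A)\le e^{n\delta^2}$ for every $\delta$-cell $A$.*

*Proof.* See Appendix A.2. ∎

**Definition 2.4.** We call this measure $\nu$ a *normalized maximizer* on $K$. An *exhaustion* is an increasing sequence of compact sets $K_k\subset\mathcal M$ with dense union. A *reference prior of order $n$* is a vague limit, with $n$ fixed, of normalized maximizers along an exhaustion.

Vague convergence means convergence of the integrals of continuous functions with compact support, the limit being finite on compact sets. See [6] for its use with improper priors. The sets $K_k$ may be finite. The definition does not exclude the zero measure, since all the mass could escape to infinity.

### 2.1. Case when the sample size is fixed

**Theorem 2.5.** *Suppose that $\mathcal M$ has power-law growth with exponent $\gamma$, and that $n>\gamma$. Every sequence of normalized maximizers along an exhaustion has a vaguely convergent subsequence. If $\nu_k\to\nu$ is such a subsequence, then for every $f\in\mathcal M$:*

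*(i) the posterior under $\nu$ is proper $P_f$-almost surely, and in particular $\nu\ne0$;*

*(ii) $0\le L_\nu(f)<\infty$;*

*(iii) the posterior mean under $\nu_k$ of any bounded continuous function converges in $P_f$-probability to its posterior mean under $\nu$.*

*Proof.* See Appendix A.4. ∎

The threshold is sharp, and no other normalization would improve it.

**Theorem 2.6.** *For every $\gamma>0$ there is a model with power-law growth of exponent $\gamma$ that has the following property. If $n\le\gamma$, if $\nu_k$ are normalized maximizers along any exhaustion, and if $c_k>0$, then the only possible vague limit of $c_k\nu_k$ is zero. There is also a discrete model, without power-law growth, in which this happens for every $n$.*

*Proof.* See Appendix A.5. ∎

### 2.2. Case when the sample size grows

For $0<r\le1/2$, let $N(f,r)$ be the least number of $(r/8)$-cells that cover $\{g\in\mathcal M:h(f,g)\le2r\}$. By (2), it is bounded on every interval $\epsilon\le r\le1/2$ with $\epsilon>0$.

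**Theorem 2.7.** *Suppose that $\mathcal M$ has power-law growth with exponent $\gamma$. Let $\nu$ be a reference prior of order $n>\gamma$, and let $f\in\mathcal M$. If $\epsilon\ge n^{-1/2}$ and*
$$
\log N(f,r)\le nr^2/8\qquad\text{for }\epsilon\le r\le1/2, \tag{3}
$$
*then, for $1\le M\le1/(2\epsilon)$,*
$$
E_f\,\Pi_\nu\big(g:h(f,g)>M\epsilon\mid X\big)\le \frac{C_0}{M^2}+C_f\,e^{-n/32}.
$$
*Here $C_0$ is absolute, while $C_f$ does not depend on $n$ or $\nu$ and is bounded on compact sets. In particular, every sequence of reference priors of orders $n\to\infty$ gives consistent posteriors at every $f\in\mathcal M$.*

*Proof.* See Appendix A.6. ∎

When $N(f,r)$ is bounded as $r\to0$, the rate is $n^{-1/2}$, with no logarithmic factor.

### 2.3. Case when part of the model is regular

**Definition 2.8.** A relatively open set $U\subset\mathcal M$ is *regular* if it is the image of an open set $\Theta\subset\mathbb R^d$ under a homeomorphism $\theta\mapsto f_\theta$ such that:

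- $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\lambda)$, and the Fisher information $J(\theta)$ is nonsingular;
- each point of $\Theta$ has a neighborhood on which $\int f_\theta\log^2(f_\theta/f_{\theta'})\,d\lambda\le C|\theta-\theta'|^2$.

We identify $U$ with $\Theta$ and denote the score by $\dot\ell_\theta$. The rest of the model may be singular or infinite-dimensional.

**Theorem 2.9.** *Suppose that $\mathcal M$ has power-law growth and that $U$ is regular. Let $\nu_n$ be reference priors of order $n$. Alternatively, let $\nu_n$ be normalized maximizers of $I_n$ on compact sets $K_n$ that eventually contain each compact subset of $U$. Then the following hold as $n\to\infty$.*

*(i) If $\theta_n\to\theta_0\in\Theta$, the image of $\nu_n|_U$ under $\theta\mapsto\sqrt n\,J(\theta_0)^{1/2}(\theta-\theta_n)$ converges vaguely to $(2\pi e)^{-d/2}$ times Lebesgue measure.*

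*(ii) Vaguely on $\Theta$,*
$$
(2\pi e/n)^{d/2}\,\nu_n\longrightarrow\sqrt{\det J(\theta)}\,d\theta .
$$

*(iii) Let the data come from $f_{\theta_0}$, with $\theta_0\in\Theta$, and put $\Delta_n=(nJ(\theta_0))^{-1/2}\sum_i\dot\ell_{\theta_0}(X_i)$. In probability, the posterior mass of $U$ tends to one and the posterior law of*
$$
\sqrt n\,J(\theta_0)^{1/2}(\theta-\theta_0)-\Delta_n
$$
*converges weakly to the standard normal law.*

*Proof.* See Appendix A.8. ∎

The sets $K_n$ may grow at any speed. In particular, the theorem describes the maximizers on compact subsets of $U$ even when these subsets carry a vanishing fraction of the total mass.

## 3. Some common models with power-law growth

Power-law growth passes to closed submodels and is unchanged by one-to-one transformations of the observation. One calculation therefore covers many families.

**Corollary 3.1.** *Every closed family of log-concave densities on $\mathbb R^p$ has power-law growth with every exponent $\gamma>2p$. Hence it has reference priors of every order $n\ge2p+1$, and all of them give almost surely proper posteriors.*

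*Proof.* It suffices to treat the class $\mathcal L$ of all log-concave densities, which is closed. Its isotropic members, those with mean zero and identity covariance, have a common envelope $Ce^{-c|x|}$ (see [11]).

Let $G$ be the group of invertible affine maps $Tx=a+Sx$, acting on densities by change of variables. Fix a compact symmetric neighborhood $V$ of the identity and a maximal disjoint family of translates $T_iV$. The sets $T_iV^2$ cover $G$. Let $\mathcal L_1$ consist of the images of isotropic members of $\mathcal L$ under $V^2$. It has an envelope $B(x)=Ce^{-c|x|}$.

Given $\delta>0$, there are finitely many functions $b\le B$ with $\int b\le e^{\delta^2}$ such that each $g\in\mathcal L_1$ lies below one of them. To construct them, use $B$ outside a large ball. Inside the ball, round $g$ upward to a fine grid of levels. Then replace each of its finitely many convex superlevel sets by a slightly larger set from a fixed finite family. Such a family exists because the closed convex subsets of the ball are compact in the Hausdorff metric. Finally, take the minimum with $B$.

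The $\delta$-cells $T_iA_b$, where $A_b=\{g:g\le b\}$, cover $\mathcal L$. Suppose that $F\subset\mathcal L$ has a common exponential envelope. For $T\in T_iV$ and $\Sigma=SS^\top$,
$$
\begin{aligned}
\rho(F,T_iA_b)&\le C(\det\Sigma)^{-1/4}\int e^{-c|x|-c|T^{-1}x|}\,dx\\
&\le C\,\frac{(\det\Sigma)^{1/4}}{\det(\mathrm{Id}+\Sigma)^{1/2}}\exp\{-c|(\mathrm{Id}+\Sigma)^{-1/2}a|\}.
\end{aligned}
$$
The second inequality follows by completing the square in $|x|^2+|T^{-1}x|^2$.

Raise this bound to the power $\gamma$, integrate over $T_iV$ with the left Haar measure $|\det S|^{-p-1}da\,dS$, and sum. We obtain
$$
\sum_{i,b}\rho(F,T_iA_b)^\gamma\le C\int_{\Sigma>0}(\det\Sigma)^{u-(p+1)/2}\det(\mathrm{Id}+\Sigma)^{-u-v}\,d\Sigma,
$$
with $u=\gamma/4-1/2$ and $v=\gamma/4$. This matrix beta integral is finite when $u,v>(p-1)/2$, that is, when $\gamma>2p$. Thus (2) holds for $F$.

Taking $F=\{f\}$ shows that a neighborhood of each $f$ meets only finitely many cells. Every compact set therefore meets finitely many cells and has a common exponential envelope. This proves (2) in general, and Theorem 2.5 applies. ∎

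The corollary includes the multivariate normal and skew-normal families. After taking logarithms of the observations, it also includes (1) and its subfamilies, such as the gamma, Weibull and Nakagami families. The closure of (1) contains the lognormal and power-function distributions.

**Corollary 3.2.** *Let $\mathcal M$ be the closure of the Stacy family. For every $n\ge3$, reference priors $\nu_n$ of order $n$ exist, and each gives a proper posterior for Lebesgue-almost every sample in $(0,\infty)^n$. Theorem 2.9 holds with $\Theta=(0,\infty)^3$. In particular, with $\psi$ the digamma function,*
$$
(2\pi e/n)^{3/2}\nu_n\longrightarrow \mu^{-1}\sqrt{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}\;d\phi\,d\mu\,d\alpha\qquad\text{vaguely on }\Theta. \tag{4}
$$

The limit in (4) is the Jeffreys prior, whose posterior is improper for every sample size [17].

*Proof.* For $y=\log x$, the log-density is a constant plus $\alpha\phi y-\mu^\alpha e^{\alpha y}$. It is finite and concave, so the assertions for fixed $n$ follow from Corollary 3.1. It also determines the parameters.

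In the coordinates $(\alpha\phi,\mu^\alpha,\alpha)$, the scores are nonzero multiples of $y$, $e^{\alpha y}$ and $ye^{\alpha y}$, up to additive constants. Hence $J$ is nonsingular. Locally uniformly in the parameters, the scores are bounded by $C(1+|y|)(1+e^{Cy})$ and the densities by $C\exp(-c|y|-ce^{cy})$. Dominated convergence and the mean value theorem give the two analytic conditions of Definition 2.8.

Suppose next that $f_{\theta_k}\to f_\theta$. The common exponential envelope implies convergence of the moments of $y$. Its skewness is
$$
-2\sum_{j\ge0}(\phi+j)^{-3}\Big/\Big(\sum_{j\ge0}(\phi+j)^{-2}\Big)^{3/2}.
$$
This lies strictly between $-2$ and $0$, and tends to these values as $\phi\to0$ and $\phi\to\infty$, respectively. Thus $\phi_k$ stays in a compact subset of $(0,\infty)$. The variance $\psi'(\phi)/\alpha^2$ and the mean $\psi(\phi)/\alpha-\log\mu$ then confine $\alpha_k$ and $\mu_k$ to compact subsets of $(0,\infty)$. Identifiability gives $\theta_k\to\theta$.

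It follows that the Stacy densities in a small Hellinger ball about $f_\theta$ have parameters in a compact set, so the closure adds no points to that ball. The family is therefore open in $\mathcal M$ and regular. The determinant in (4) is given in [17]. ∎

In the next two results, $\nu_n$ is any reference prior of order $n$ and $M_n\to\infty$ is arbitrary.

**Corollary 3.3.** *For every closed family $\mathcal M$ of log-concave densities on $\mathbb R$,*
$$
\sup_{f\in\mathcal M}E_f\,\Pi_{\nu_n}\big(g:h(f,g)>M_nn^{-2/5}\mid X\big)\to0.
$$

For the full class, $n^{-2/5}$ is the minimax rate [11].

*Proof.* The number $N(f,r)$ and the constant $C_f$ specified in Appendix A.6 can only increase when $\mathcal M$ is replaced by $\mathcal L$. For $\mathcal L$ both are affine invariant, so it suffices to bound them for isotropic $f$. These densities form a relatively compact set, so $C_f$ is bounded. By (2), the union of their Hellinger balls of radius one in $\mathcal L$ is also relatively compact.

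Kim and Samworth [11] proved that, for some $\eta>0$, the log-concave densities with mean in $[-1,1]$ and variance in $[1-\eta,1+\eta]$ have Hellinger bracketing entropy $O(\delta^{-1/2})$. Finitely many affine images of this class cover the union above.

If $g$ lies in a bracket of size $\delta\le1$ with upper function $b$, then $q=b/\int b$ satisfies $g\le4q$ and $h(g,q)\le2\delta$. By (6) below, $D(g\|q)\le12\delta^2$. Hence $\log N(f,r)\le Cr^{-1/2}$, and Theorem 2.7 applies with $\epsilon=Cn^{-2/5}$. ∎

**Corollary 3.4.** *Let $\mathcal M$ be a compact convex class of densities with values in a fixed interval $[a,b]\subset(0,\infty)$. Put $r_n=n^{-1/2}+\inf_{\hat f}\sup_{f\in\mathcal M}E_fh(\hat f,f)$. Then*
$$
\sup_{f\in\mathcal M}E_f\,\Pi_{\nu_n}\big(g:h(f,g)>M_nr_n\mid X\big)\to0.
$$

*Proof.* On $\mathcal M$ we have
$$
\|f-g\|_2^2/(4b)\le h^2(f,g)\le D(f\|g)\le\|f-g\|_2^2/a .
$$
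Compactness gives power-law growth with exponent zero, and also $r_n\to0$.

A maximal $(\sqrt a\,r/8)$-separated subset, in $L^2$, of $\{g\in\mathcal M:h(f,g)\le2r\}$ has at least $N(f,r)$ points. For $r\ge C_1r_n$, apply to it the map $g\mapsto f+(C_1r_n/r)(g-f)$. If $C_1$ is large, the images are members of $\mathcal M$ at mutual Hellinger distances greater than $4r_n$. Their divergences from $f$ are at most $Cr_n^2$.

An estimator with maximal risk at most $r_n$ identifies each of these points with probability at least $1/2$. Fano's inequality gives $\log N(f,r)\le2(Cnr_n^2+\log2)$. Thus (3) holds with $\epsilon$ a constant multiple of $r_n$. ∎

## 4. Discussion

Under power-law growth, the single inequality $n>\gamma$ guarantees that maximizing information leads to an almost surely proper posterior. The resulting priors are locally equivalent to the Jeffreys prior on regular parts of the model, whether or not the Jeffreys posterior exists. The exponent is a property of the model and can be bounded without computing the Fisher information.

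The priors depend on $n$ and may give mass to limiting distributions. We have not proved uniqueness for fixed $n$, although the theorems hold for every limit point. All parameters are treated jointly, which is why the limit is the Jeffreys prior and not a reference prior for ordered parameters. Since the priors can be discrete, weak convergence in Theorem 2.9(iii) cannot in general be replaced by convergence in total variation.

Power-law growth is sufficient and its threshold is sharp, but we do not claim that it is necessary for each individual model. It forces the sets $\{g:\rho(f,g)\ge\varepsilon\}$ to be compact. This excludes normal mixtures with unbounded means, as well as the Stacy family under censoring at a fixed time.

## Appendix A

### A.1. Useful inequalities and limits

For a probability measure $\pi$ and any density $Q$ of the sample,
$$
\int D(g^{(n)}\|Q)\,d\pi(g)=I_n(\pi)+D(m_\pi\|Q)\ge I_n(\pi). \tag{5}
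$$

With $z=\sqrt{q/g}-1$, we have $D(g\|q)=h^2(g,q)+2\int g\,[z-\log(1+z)]$ and $\int gz^2\le h^2(g,q)$. The bracket is at most $z^2/2$ for $z\ge0$, at most $\frac12\log^2(1+z)$ for $z\le0$, and at most $z^2$ for $z\ge-1/2$. Therefore
$$
h^2\le D(g\|q)\le2h^2+\tfrac14\int g\log^2(g/q),\qquad\text{and}\qquad D(g\|q)\le3h^2\ \text{ if }g\le4q. \tag{6}
$$

If $\nu_k\to\nu$ vaguely on a locally compact model and $\chi$ is continuous with compact support, then
$$
m_{\chi\nu_k}\to m_{\chi\nu}\quad\text{in }L^1(\lambda^n). \tag{7}
$$
Indeed, a partition of unity approximates the continuous $L^1$-valued map $g\mapsto\chi(g)g^{(n)}$ uniformly by finite sums of continuous scalar functions times fixed vectors.

Finally, suppose that nonnegative random variables $Y_k$ converge in law to $Y$, with $\sup_kE\sqrt{Y_k}<\infty$. The positive parts $\log_+Y_k$ are uniformly integrable. Fatou's lemma for the negative parts gives
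$$
\limsup_kE\log Y_k\le E\log Y<\infty. \tag{8}
$$
If the negative parts $\log_-Y_k$ are also bounded in $L^2$, then $E\log Y_k\to E\log Y$.

### A.2. Proof of Proposition 2.3

By (2), the closed ball $\{g\in\mathcal M:h(f,g)\le1\}$ is covered by finitely many $\delta$-cells for every $\delta$. It is complete and totally bounded, hence compact.

Let $\pi_l$ be a maximizing sequence on $K$, which we may assume converges weakly to some $\pi$. Fix $\delta$ and partition $K$ into Borel sets $E_1,\dots,E_N$, each contained in a $\delta$-cell. Draw $g$ from $\pi_l$, and let $W$ be the index of the set containing $g$. The chain rule and (5) give
$$
I_n(\pi_l)\le I(W;X)+n\delta^2\le\log N+n\delta^2 .
$$

Along a subsequence, $\pi_l|_{E_j}\to\pi^j$ weakly for each $j$, with $\sum_j\pi^j=\pi$. The corresponding marginals $m_l^j$ converge in $L^1$ by (7). Now $I(W;X)$ is the entropy of $W$ minus $\int\Psi(m_l^1,\dots,m_l^N)$, where $\Psi(y)=\sum_jy_j\log(\sum_iy_i/y_j)$. This function is continuous and homogeneous of degree one on $[0,\infty)^N$, so $I(W;X)$ converges. The limit is the information between $W$ and $X$ when $(W,g)$ has the joint law given by the $\pi^j$. By data processing it is at most $I_n(\pi)$. Letting $\delta\to0$ shows that $\pi$ is a maximizer.

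Let $\pi$ be any maximizer, let $f\in K$, and put $\pi_t=(1-t)\pi+t\delta_f$. By (5),
$$
I_n(\pi)\ge I_n(\pi_t)\ge(1-t)I_n(\pi)+tD(f^{(n)}\|m_{\pi_t}).
$$
Lower semicontinuity, as $t\to0$, gives $D(f^{(n)}\|m_\pi)\le I_n(\pi)$. The $\pi$-average of the left side is $I_n(\pi)$, so equality holds almost everywhere. This is (i).

If $\nu(A)>0$, let $\bar\nu=\nu|_A/\nu(A)$. Since $m_\nu\ge\nu(A)m_{\bar\nu}$, part (i) and (5) give
$$
0=\int L_\nu\,d\bar\nu\ge\log\nu(A)-I_n(\bar\nu)\ge\log\nu(A)-n\delta^2 .
$$
This is (ii). The proofs of (i) and (ii) use only the existence of a maximizer with finite information. ∎

### A.3. Bounds for the marginal density

Let $\mathcal M$ have power-law growth with exponent $\gamma$. For $E\subset\mathcal M$, define
$$
Z_n(f,E)=\inf\sum_je^{n\delta_j^2/2}\rho(f,A_j)^n,
$$
where the infimum is over countable covers of $E$ by $\delta_j$-cells $A_j$. This quantity is monotone and subadditive in $E$. In expressions such as $Z_n(f,\{h\ge r\})$, the distance is measured from $f$.

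**Lemma A.1.** *If $\nu$ is a normalized maximizer or a reference prior of order $n$, and $E$ is open in $\mathcal M$, then $E_f\sqrt{Y_{\nu|_E}(f)}\le Z_n(f,E)$.*

*Proof.* Let $\pi$ be a probability measure on a cell $A$. Under $m_\pi$, the conditional density of each observation given the preceding ones is a mixture of members of $A$, so it belongs to $A$. Integrating out $x_n,\dots,x_1$ in turn gives $\int\sqrt{m_\pi f^{(n)}}\le\rho(f,A)^n$. For a normalized maximizer, the lemma now follows from Proposition 2.3(ii) and the subadditivity of the square root.

For a vague limit, (7) gives the same bound for $\chi\nu$ whenever $0\le\chi\le1$ is continuous with compact support in $E$. Let $\chi$ increase to $1_E$. ∎

**Lemma A.2.** *For $0<r\le1/2$,*
$$
Z_n(f,\{h\le2r\})\le N(f,r)e^{nr^2/128},\qquad Z_n(f,\{r\le h\le2r\})\le N(f,r)e^{-nr^2/4}. \tag{9}
$$
*If $F\subset\mathcal M$ is compact, then for all $f\in F$ and $n>\gamma$,*
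$$
Z_n(f,\{h\ge r\})\le C_{F,r}\,e^{-nr^2/4}. \tag{10}
$$

*Proof.* The first bound uses only $\rho\le1$. An $(r/8)$-cell $A$ that meets $\{h\ge r\}$ is at distance at least $3r/4$ from $f$, so $\rho(f,A)\le e^{-9r^2/32}$. Since $9/32-1/128>1/4$, the second bound follows.

Let $n_0$ be the least integer greater than $\gamma$. Summing (2) over dyadic values of $\varepsilon$ gives
$$
\sum_j\rho(F,A_j)^{n_0}<\infty. \tag{11}
$$
Use the cover with $\delta=r/8$ and retain the cells that meet $\{h\ge r\}$. For these, $\rho(f,A_j)^n\le e^{-9(n-n_0)r^2/32}\rho(F,A_j)^{n_0}$. Summation proves (10). ∎

### A.4. Proof of Theorem 2.5

Fix the cover $(A_j)$ of Definition 2.2 with $\delta=1/2$. A compact set meets finitely many of its cells. By Proposition 2.3(ii), the normalized maximizers are uniformly bounded on compact sets, so they have a vaguely convergent subsequence $\nu_k\to\nu$.

Fix $f\in\mathcal M$. Lemma A.1 and (11) give $E_f\sqrt{Y_\nu(f)}<\infty$. Thus $m_\nu(X)<\infty$ almost surely and $L_\nu(f)<\infty$.

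Choose $f_k\in K_k$ with $f_k\to f$, and let $F$ be the compact set consisting of $f$ and the $f_k$. Given $\eta>0$, choose a finite set $S$ of indices with
$$
\sum_{j\notin S}e^{n/8}\rho(F,A_j)^n<\eta .
$$
Each $A_j\cap\mathcal M$ is closed with diameter at most one, and is therefore compact. Take a continuous function $0\le\chi\le1$ with compact support that equals one on these sets for $j\in S$. The remaining cells cover the open set $\{\chi<1\}$. By Lemma A.1, for all $g\in F$ and all $k$,
$$
E_g\sqrt{Y_{(1-\chi)\nu_k}(g)}<\eta,\qquad E_g\sqrt{Y_{(1-\chi)\nu}(g)}<\eta. \tag{12}
$$

By (7) and the $L^1$ convergence $f_k^{(n)}\to f^{(n)}$, the law of $Y_{\chi\nu_k}(f_k)$ under $P_{f_k}$ converges to that of $Y_{\chi\nu}(f)$ under $P_f$. Since $\eta$ is arbitrary, (12) gives the same conclusion without $\chi$.

The expectations $E_{f_k}\sqrt{Y_{\nu_k}(f_k)}$ are bounded, by Lemma A.1 and (11). Hence (8) and Proposition 2.3(i) give
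$$
L_\nu(f)\ge\limsup_kL_{\nu_k}(f_k)\ge0 .
$$
In particular, $m_\nu(X)>0$ almost surely. This proves (i) and (ii).

For bounded continuous $\zeta$, (7) and (12) show that $Y_{\zeta\nu_k}(f)\to Y_{\zeta\nu}(f)$ in $P_f$-probability. Dividing by the same expression with $\zeta=1$ proves (iii). ∎

### A.5. Proof of Theorem 2.6

Take the disjoint union of $[0,1]^{\mathbb N}$, with the product uniform measure, and $\mathbb N$, with counting measure. Put
$$
f_i=1_{\{x\in[0,1]^{\mathbb N}:\,x_i\le\varepsilon_i\}}+(1-\varepsilon_i)1_{\{i\}},\qquad \varepsilon_i=\tfrac12i^{-1/\gamma},\quad i\ge1.
$$
For $i\ne l$ we have $\rho(f_i,f_l)=\varepsilon_i\varepsilon_l\le1/4$. The model is thus closed and discrete, and its compact sets are finite. The cover by singletons satisfies (2).

Let $n\le\gamma$ and $a_i=\varepsilon_i^n$, so that $a_i\le1/2$ and $\sum_i a_i=\infty$. Let $w_i$, $i\in K$, be the weights of a normalized maximizer on a finite set $K$. Then $w_i\le1$ by Proposition 2.3(ii).

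Under $f_i$, the sample contains the atom $i$ with probability $1-a_i$, and in that case $Y_\nu(f_i)=w_i$. Conditionally on the complementary event, $Y_\nu(f_i)=w_i+S_i$. Here $S_i=\sum_{l\ne i}w_lB_l$, where the $B_l$ are independent Bernoulli variables with means $a_l$. Proposition 2.3(i) first forces $w_i>0$ and then gives
$$
(1-a_i)\log w_i+a_iE\log(w_i+S_i)=0. \tag{13}
$$

Put $s=\sum_{l\in K}w_la_l$. Jensen's inequality in (13) gives $w_i\ge(1+s)^{-1}$. Therefore $s(1+s)\ge\sum_{l\in K}a_l$, and $s\to\infty$ along any exhaustion.

For fixed $i$, the variable $S_i$ has mean $s+O(1)$ and variance at most $s$. Hence $S_i/s\to1$ in probability. Together with $w_i\ge(1+s)^{-1}$ and Jensen's inequality, this gives $E\log(w_i+S_i)\sim\log s$. By (13),
$$
\log w_i\sim-\frac{a_i}{1-a_i}\log s .
$$
Since $a_i>a_{i+1}$, we obtain $w_i/w_{i+1}\to0$. Under any rescaling for which the weight of $f_{i+1}$ has a finite limit, the weight of $f_i$ tends to zero. This proves the first assertion.

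For the second, take $\varepsilon_i=1/(2\log(i+2))$. Then $\sum_i a_i=\infty$ for every $n$, and the same argument applies. ∎

### A.6. Proof of Theorem 2.7

In this proof $C$ is absolute. Put
$$
B_f=\sup_{n>\gamma}e^{n/16}Z_n(f,\{h\ge1/2\}),
$$
which is bounded on compact sets by (10). Let $E=\{h>M\epsilon\}$ and $t=M^2n\epsilon^2/8$, so that $1/8\le t\le n/32$. Summing (9) over dyadic shells and using (3), we get
$$
Z_n(f,\mathcal M)\le Ce^{n\epsilon^2/4}+B_fe^{-n/16},\qquad Z_n(f,E)\le Ce^{-t}+B_fe^{-n/16}.
$$

Write $Y=Y_\nu(f)$. By Theorem 2.5(ii), Jensen's inequality and Lemma A.1,
$$
E_f\log_-Y\le E_f\log_+Y\le2\log\big(1+E_f\sqrt Y\big)\le Cn\epsilon^2+2B_fe^{-n/16}.
$$
A probability is at most its square root, so
$$
\begin{aligned}
E_f\,\Pi_\nu(E\mid X)&\le P_f(Y<e^{-t})+e^{t/2}Z_n(f,E)\\
&\le CM^{-2}+16B_fe^{-n/16}+Ce^{-M^2/16}+B_fe^{-3n/64}.
\end{aligned}
$$
This proves the bound, with $C_f=17B_f$.

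Every fixed $\epsilon>0$ satisfies (3) for large $n$. Given $0<\eta\le1/2$, take $\epsilon=\eta/M$, and let first $n$ and then $M$ tend to infinity. This proves consistency. ∎

### A.7. A Liouville theorem

Let $\omega$ be the standard normal density on $\mathbb R^d$. Call a measure *translation bounded* if the masses of unit balls are uniformly bounded.

**Lemma A.3.** *Let $\tau\ne0$ be a translation bounded positive measure, let $\kappa>0$, and put $q=\omega*\tau$ and $w=\omega*\log(q/\kappa)$. If $w\ge0$ everywhere and $w=0$ on the support of $\tau$, then $\tau=\kappa\,dx$.*

*Proof.* The function $q$ and each of its derivatives are bounded. Jensen's inequality gives $\omega*\omega*\tau\ge\kappa$. By translation boundedness, all balls of some fixed radius then have $\tau$-mass bounded below by a positive constant. Thus $\inf q>0$.

Put $\sigma=\tau-\kappa\,dx$, $v=\omega*\sigma=q-\kappa$ and $u=\log(q/\kappa)$. We have
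$$
|u|\le C|v|,\qquad uv\ge cv^2 .
$$
For $R\ge1$, let $\chi(x)=\exp(-\sqrt{1+|x|^2/R^2})$. It satisfies $|\partial^\beta\chi|\le C_\beta R^{-|\beta|}\chi$ and $\chi(y)\le e^{|x-y|}\chi(x)$. All constants below are independent of $R$. The hypotheses and Fubini's theorem give
$$
0\ge\int\chi w\,d\sigma=\int u(x)\Big[\int\chi(y)\,\omega(x-y)\,d\sigma(y)\Big]dx. \tag{14}
$$

Let $k=d+1$, and expand $\chi(y)$ about $x$ up to order $k-1$. The remainder is at most $CR^{-k}\chi(x)|y-x|^ke^{|y-x|}$. Each function $(y-x)^\beta\omega(x-y)$ is a linear combination of derivatives of $\omega$ of order at most $|\beta|$, evaluated at $x-y$. Since $|\sigma|$ is translation bounded, the bracket in (14) differs from $\chi(x)v(x)$ by at most
$$
C\chi(x)\big(R^{-1}V(x)+R^{-k}\big),\qquad V=\sum_{|\beta|<k}|\partial^\beta v| .
$$
Let $\|\cdot\|_R$ be the $L^2$ norm for the probability measure $\chi\,dx/\int\chi$. From (14) and the Cauchy–Schwarz inequality,
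$$
\|v\|_R\le C\big(R^{-1}\|V\|_R+R^{-k}\big). \tag{15}
$$

On each unit cube $Q$, Sobolev interpolation and the boundedness of the derivatives of $v$ give
$$
\|v\|_{H^k(Q)}\le C\|v\|_{L^2(Q)}^{1-1/k}\|v\|_{H^{k^2}(Q)}^{1/k}\le C\|v\|_{L^2(Q)}^{1-1/k}.
$$
The weight $\chi$ varies by a bounded factor on each cube. Squaring, summing over a tiling with weights $\int_Q\chi/\int\chi$, and applying Jensen's inequality, we obtain $\|V\|_R\le C\|v\|_R^{1-1/k}$.

Now (15) and Young's inequality give $\|v\|_R\le CR^{-k}$. Hence $\int\chi v^2\le CR^{d-2k}\to0$. As $R\to\infty$, $\chi$ increases to $e^{-1}$, so $v=0$. Finally, $\sigma$ is a tempered distribution and the Fourier transform of $\omega$ has no zeros. Thus $\omega*\sigma=0$ implies $\sigma=0$. ∎

### A.8. Proof of Theorem 2.9

Fix $\theta_n\to\theta_0$. After a linear change of parameter, assume that $J(\theta_0)=\mathrm{Id}$. Let $\tau_n$ be the rescaled measure in (i), and put $\kappa=(2\pi e)^{-d/2}$.

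*Step 1: distant densities contribute little.* By Definition 2.8 and (6), both $h^2(f_\theta,f_{\theta'})$ and $D(f_\theta\|f_{\theta'})$ are comparable to $|\theta-\theta'|^2$ on a ball about $\theta_0$. The image of this ball is a neighborhood of $f_{\theta_0}$ in $\mathcal M$. Hence $N(f_\theta,r)\le C$ for all small $r$, uniformly for $\theta$ near $\theta_0$. For such $\theta$, for large $n$ and for $R\ge1$, Lemma A.2 and summation over dyadic shells give
$$
Z_n(f_\theta,\mathcal M)\le C,\qquad Z_n(f_\theta,\{h>R/\sqrt n\})\le Ce^{-R^2/4}+Ce^{-cn}. \tag{16}
$$

*Step 2: the limit of the marginal density.* Suppose that, along a subsequence, $\tau_n$ converges vaguely to a translation bounded measure $\tau$. Put $q=\omega*\tau$. Let $t_n\to t$, and let the data come from $g_n=f_{\theta_n+t_n/\sqrt n}$. Write
$$
\Lambda_n(s)=f^{(n)}_{\theta_n+s/\sqrt n}(X)\big/g_n^{(n)}(X).
$$

Continuous differentiability in $L^2$ implies local asymptotic normality, uniformly on compact parameter sets [5, Proposition 2.1.2]. Thus the normalized score sum $\xi_n$ at $g_n$ converges in law to a standard normal vector $\xi$. Moreover, for every bounded sequence $s_n$,
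$$
\Lambda_n(s_n)-\Lambda_n^*(s_n)\to0\ \text{ in probability},\qquad\text{where }\ \Lambda_n^*(s)=\frac{\omega(t+\xi_n-s)}{\omega(\xi_n)}.
$$

If $s_n$ converges, the nonnegative variables $\Lambda_n(s_n)$ have means at most one and a limit law with mean one. They are therefore uniformly integrable. It follows that, for all $R,T>0$,
$$
\sup_{|s|\le R}E_{g_n}\big[\,|\Lambda_n(s)-\Lambda_n^*(s)|\,;\ |\xi_n|\le T\big]\to0 .
$$
Fubini's theorem and the tightness of $\xi_n$ give
$$
\int_{|s|\le R}|\Lambda_n-\Lambda_n^*|\,d\tau_n\to0\quad\text{in probability}. \tag{17}
$$

Split $Y_{\nu_n}(g_n)$ with a continuous cutoff in $s$ that has compact support and equals one on a large ball. The inner part converges in law, by (17) and vague convergence. The outer part, including the contribution of $\mathcal M\setminus U$, is small in probability by (16) and Lemma A.1. Letting the ball grow, we conclude that
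$$
Y_{\nu_n}(g_n)\ \text{converges in law to}\ q(t+\xi)/\omega(\xi). \tag{18}
$$
Since $E\log\omega(\xi)=\log\kappa$, the expected logarithm of this limit is $w(t)=(\omega*\log(q/\kappa))(t)$.

*Step 3: proof of (i) for normalized maximizers.* We use only that $K_n$ comes within Euclidean distance $o(n^{-1/2})$ of every point of a fixed neighborhood of $\theta_0$, uniformly.

A parameter ball of radius $n^{-1/2}$ near $\theta_0$ lies in a $(C/\sqrt n)$-cell. By Proposition 2.3(ii), the $\tau_n$ are vaguely relatively compact and each limit point $\tau$ is translation bounded. Fix such a limit point and the corresponding subsequence.

For any $t$, choose $t_n\to t$ with $g_n\in K_n$. Proposition 2.3(i), together with (8), (16) and (18), gives $w(t)\ge0$. In particular, $\tau\ne0$.

If $t$ is in the support of $\tau$, Proposition 2.3(i) lets us choose $t_n\to t$ with $L_{\nu_n}(g_n)=0$. The unit ball $B$ about $t$ has $\tau_n(B)\ge c>0$ for large $n$. By Jensen's inequality,
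$$
\log Y_{\nu_n}(g_n)\ge\log c+\frac1{\tau_n(B)}\int_B\log\Lambda_n(s)\,d\tau_n(s).
$$
For $s\in B$, the variable $\log\Lambda_n(s)$ is a sum of $n$ independent terms whose means and second moments are $O(1/n)$, uniformly in $s$. Hence $\log_-Y_{\nu_n}(g_n)$ is bounded in $L^2$. The statement following (8) gives $w(t)=\lim L_{\nu_n}(g_n)=0$.

Lemma A.3 now gives $\tau=\kappa\,ds$. All limit points agree, which proves (i) in this case.

*Step 4: proof of (i) for reference priors.* Fix a countable family of test functions that determines vague convergence on $\mathbb R^d$. For each $n$, the prior $\nu_n$ is a limit of normalized maximizers along an exhaustion. Choose one of them so far along that two conditions hold. Its compact set comes within distance $1/n$ of every point of a fixed compact neighborhood of $\theta_0$. Its rescaled version differs from $\tau_n$ by at most $1/n$ on those of the first $n$ test functions that are supported in $\sqrt n(\Theta-\theta_n)$. Step 3 applies to these maximizers, and therefore $\tau_n\to\kappa\,ds$.

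*Step 5: proof of (ii).* Return to the original coordinates. Let $b$ be a continuous probability density on $\mathbb R^d$ with compact support. Since (i) holds along every sequence converging in $\Theta$,
$$
\int b\big(\sqrt n(\theta'-\theta)\big)\,d\nu_n(\theta')\to\kappa\sqrt{\det J(\theta)}
$$
locally uniformly in $\theta$. Integrating against a continuous function $\zeta$ with compact support in $\Theta$ gives
$$
n^{-d/2}\int\zeta_n\,d\nu_n\to\kappa\int\zeta\sqrt{\det J}\,d\theta,\qquad \zeta_n(\theta')=\int\zeta(\theta'-s/\sqrt n)\,b(s)\,ds .
$$
Choosing $\zeta\ge0$ equal to one near a given compact set shows that the measures $n^{-d/2}\nu_n$ are locally bounded. For general $\zeta$, we have $\zeta_n\to\zeta$ uniformly, with supports in a common compact set. We may therefore replace $\zeta_n$ by $\zeta$, which proves (ii).

*Step 6: proof of (iii).* In Step 2 take $\theta_n=\theta_0$ and $t_n=0$, so that $\xi_n=\Delta_n$. Let $\zeta$ be bounded and Lipschitz, and let $\chi$ be continuous with compact support. The convergence $\tau_n\to\kappa\,ds$ is uniform over the equicontinuous family of functions $s\mapsto\chi(s)\zeta(s-z)\omega(z-s)$, $|z|\le T$. Using (17), and removing the cutoff by (16) as before, we obtain
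$$
\int\zeta(s-\Delta_n)\Lambda_n(s)\,d\tau_n(s)=\frac{\kappa}{\omega(\Delta_n)}\int\zeta\,\omega\,ds+o_P(1).
$$
The same argument gives $Y_{\nu_n}(f_{\theta_0})=\kappa/\omega(\Delta_n)+o_P(1)$, with a contribution $o_P(1)$ from $\mathcal M\setminus U$. Since $\kappa/\omega(\Delta_n)\ge e^{-d/2}$, the ratio of the two expressions converges in probability to $\int\zeta\,\omega\,ds$. This proves (iii). ∎
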